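# Projection-Based Adaptive Filters with Fading Memory Are Either Equivalent or Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract—** We compare the sets of inputs on which adaptive filters identify a parameter from noise-free data, at a single node or in a diffusion network with a fixed consensus matrix. We work with a class of time-invariant, fading-memory filters that contains the normalized least-mean-square (NLMS) algorithm, the affine projection algorithm, and parallel projections with fixed weights. If one such filter identifies an input in $\mathbb R^M$ ($M\ge2$) that another misses, then the reverse happens in $\mathbb R^{M+1}$. In a countable family whose members differ pairwise in $\mathbb R^M$, every subfamily is exactly the set of members that identify some input in $\mathbb R^{M+2}$. These constructions do not impose shift structure on the regressors. We then show that weighted parallel projections identify the same inputs as NLMS if and only if the weights have a finite second moment, with or without shift structure. A forgetting factor $\beta<1$ changes long convergence times by a factor of order at most $(1-\beta)^{-2}$, and this order is attained in both directions.

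**Index Terms—** adaptive projected subgradient method, affine projection, data reuse, diffusion networks, persistent excitation, Zeno effect

## I. INTRODUCTION

A common way to improve an adaptive filter is to use each measurement more than once. The affine projection algorithm projects onto the intersection of several recent hyperplanes [2]. Kreisselmeier's scheme accumulates past regressors with exponential weights [3]. The adaptive projected subgradient method allows weighted averages of projections onto past sets [4]. Cavalcante, Yamada, and Mulgrew [1] carried the last idea over to diffusion networks (see also [5]). Under assumptions that include independence between the stored data and the current estimate, they showed that the convergence speed in the mean does not depend on the weights.

Without statistical assumptions, filters are usually studied through excitation conditions. Kreisselmeier's scheme preserves persistent and interval excitation [6]. For memoryless gradient flows, Chitour, Mason, and Prandi [7] determined when a generalized excitation condition forces convergence for all signals that satisfy it. They point out that the condition is not necessary for an individual signal. Cooperative excitation conditions for networks appear in [8], [9]. Extra information is also known to do harm in particular situations: cooperation can destabilize recursive least squares [8], and replay can increase forgetting in continual regression [10]. To our knowledge, the exact sets of inputs identified by filters with different fading memories have not been compared.

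Here we ask whether the weights in [1] affect *which* inputs can be learned, and whether some choice learns strictly more than another. We obtain three answers for noise-free data.

1. Within the class of Definition 1, and with all dimensions counted, no filter learns strictly more than another. Filters that differ are in fact independent: every pattern of success and failure occurs after two dimensions are added (Theorem 1). For example, there is an input in $\mathbb R^3$ that the affine projection algorithm identifies exactly when its order is prime (Corollary 1).
2. Fixed weights $\omega_j$ identify the same inputs as NLMS if and only if $\sum_j j^2\omega_j<\infty$ (Theorem 2).
3. Exponential weights can still change the speed greatly. On a constant plus a weak, slow sinusoid, they accelerate a two-tap filter and slow down a three-tap filter, each by a factor of order $(1-\beta)^{-2}$ (Theorem 2).

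Two ingredients of the proofs are borrowed. The first is the nearly lossless transport of a vector by slowly rotating projections, which goes back to von Neumann and is used, for instance, in [11], [12]. The second is the use of the Zeno effect [13] to detect an absorber without absorption, due to Kwiat *et al.* [14]. In our setting, the absorber is a stretch of data that removes the error of one filter and preserves that of another.

Sect. II collects elementary estimates. Sect. III defines the filters and proves the dichotomy. Sect. IV treats the weights of [1]. The longer proofs are in the appendices.

## II. BASIC TOOLS FOR PRODUCTS OF CONTRACTIONS

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite order. The network has $N\ge1$ nodes and a fixed matrix $W$ satisfying
$$W\mathbf 1_N=W^T\mathbf 1_N=\mathbf 1_N,\qquad \eta:=\|W-\mathbf 1_N\mathbf 1_N^T/N\|<1.$$
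In dimension $M$, put $P:=W\otimes I_M$, $B:=(\mathbf 1_N\otimes I_M)/\sqrt N$, and $\Pi:=BB^T$. Then $P$ is a consensus matrix in the sense of [1], and $\Pi$ projects onto the consensus subspace.

All recursions below have the form
$$x[i+1]=G[i]x[i],\qquad G[i]=P(I-\gamma F[i]),\qquad 0\preceq F[i]\preceq I,\quad 0<\gamma<2. \tag{1}$$
Each $G[i]$ has norm at most one. We set $\Phi(n,m):=G[n-1]\cdots G[m]$. The *distance* between two recursions over a set of instants is the sum of $\|G[i]-G'[i]\|$ over that set.

**Lemma 1:** Every trajectory of (1) has the following properties.

P1) For a constant $C$ depending only on $\gamma$ and $\eta$,
$$\sum_{i=m}^{n-1}\Big(x[i]^TF[i]x[i]+\|x[i+1]-x[i]\|^2+\|(I-\Pi)x[i+1]\|^2\Big)\le C\big(\|x[m]\|^2-\|x[n]\|^2\big).$$

P2) If $x'$ follows another recursion of the form (1) and $x'[m]=x[m]$, then
$$\|x'[n]-x[n]\|\le\sum_{i=m}^{n-1}\|(G'[i]-G[i])x[i]\|.$$

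P3) If $Pv=v$, then
$$\|x[n]-v\|^2\le\|x[m]-v\|^2+\frac{\gamma}{2-\gamma}\sum_{i=m}^{n-1}v^TF[i]v.$$

*Proof:* See Appendix I.

## III. COMPARISON OF FILTERS

### A. Problem formulation

An *input* in $\mathbb R^M$ assigns a regressor $u_k[i]\in\mathbb R^M$, possibly zero, to each node $k$ and instant $i\ge0$. We put $u_k[i]=0$ for $i<0$. Node $k$ observes $u_k[i]^Th^\star$, and $x[i]$ stacks the estimation errors $h_k[i]-h^\star$.

**Definition 1:** A *filter* consists of a step size $\gamma\in(0,2)$ and a rule defined in every dimension. The rule assigns a symmetric matrix $0\preceq F\preceq I$ to each finitely supported history $(v_0,v_1,\dots)$ and satisfies the following conditions.

F1) $F(0,0,\dots)=0$, and $F(Ov_0,Ov_1,\dots)=OF(v_0,v_1,\dots)O^T$ for every linear isometry $O:\mathbb R^M\to\mathbb R^{M'}$.

F2) Replacing some of the $v_j$ by zero does not increase $F$ in the order $\preceq$.

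F3) There are $\lambda_j\ge0$ with $\Lambda:=\sum_j\lambda_j<\infty$ such that changing $v_j$ changes $F$ by at most $\lambda_j$ in norm.

F4) $F\ne0$ for some history consisting of one unit vector and zeros.

The filter runs (1), where $F[i]$ is block diagonal with $k$th block $F(u_k[i],u_k[i-1],\dots)$.

By F1, the range of $F$ lies in the span of the regressors, so the update can be computed from the observations. We have two main examples.

- A *weighted filter* has $F=\sum_j\omega_jv_jv_j^T/\|v_j\|^2$, where $\omega_j\ge0$, $\sum_j\omega_j=1$, and zero regressors are omitted. Here $\lambda_j=\omega_j$. The case $\omega_0=1$ is NLMS.
- The *affine projection filter of order $q$* takes $F$ to be the orthogonal projection onto $\operatorname{span}\{v_0,\dots,v_{q-1}\}$. Here $\lambda_j=1$ for $j<q$ and $\lambda_j=0$ otherwise.

A weighted filter is Algorithm 1 of [1] with weights $\omega_j/\sum_{l\le i}\omega_l$ and step size $\gamma\sum_{l\le i}\omega_l$. For $\omega_j=(1-\beta)\beta^j$ with $\beta<1$, its matrices $G[i]$ differ by $O(\beta^i)$ from those of Algorithm 2 of [1] with constant step size.

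**Definition 2:** A filter *identifies* an input if $\Phi(n,m)\to0$ as $n\to\infty$ for every $m$. Two filters are *equivalent* if they identify the same inputs in every dimension. The *halving time* of a filter on an input is
$$\tau:=\limsup_{m\to\infty}\ \inf\{L:\|\Phi(m+L,m)\|\le1/2\}.$$

The quantity $\|\Phi(n,m)\|$ does not increase when the window $[m,n)$ is enlarged. Together with P2, this shows that identification is shared by recursions at finite total distance. By F3, it is therefore unaffected by changing finitely many regressors.

### B. Equivalence or independence

We first describe the effect of a finite piece of data on several filters at once. A *word* is an input $w$ supported in some interval $[0,\ell)$. For a word, $\sum_i\|F[i]\|\le\ell\Lambda$. Since $P^n\to\Pi$, P2 shows that $\Phi(\infty,0):=\lim_n\Phi(n,0)$ exists and equals $\Pi\Phi(\infty,0)$. For a filter $a$, define
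$$\Psi_a(w):=B^T\Phi_a(\infty,0)B\in\mathbb R^{M\times M}.$$

**Definition 3:** Let $\mathcal A$ be a finite family of filters. Let $\mathcal S_M$ be the closure of the set of tuples $(\Psi_a(w))_{a\in\mathcal A}$, where $w$ ranges over words in $\mathbb R^M$. A subset $E\subseteq\mathcal A$ is a *gate in dimension $M$* if $(1_E(a)\,vv^T)_{a\in\mathcal A}\in\mathcal S_M$ for some unit vector $v$.

By F1, the choice of $v$ is immaterial. A gate preserves an error along $v$ for the filters in $E$ and removes it for all the others.

**Lemma 2:** (Operations on gates)

1. If $T\in\mathcal S_M$ and $\|v\|=1$, then $\{a:|v^TT_av|=1\}$ is a gate in dimension $M$.
2. In each dimension, $\emptyset$ and $\mathcal A$ are gates, and intersections of gates are gates.
3. If $E$ and $E'$ are gates in dimension $M\ge2$, then $(\mathcal A\setminus E)\cup E'$ is a gate in dimension $M+1$.
4. If $\mathcal A=\{a_1,\dots,a_r\}$ and every set $\{a_l,\dots,a_r\}$ is a gate in dimension 2, then every subset of $\mathcal A$ is a gate in dimension 3.

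*Proof:* See Appendix II.

The next lemma is the main step. It turns a difference in one direction into gates in both directions.

**Lemma 3:** Let $a,b\in\mathcal A$ and $M\ge2$. Suppose that $a$ identifies an input in $\mathbb R^M$ that $b$ does not. Then, in dimension $M+1$, some gate contains $a$ but not $b$, and some gate contains $b$ but not $a$.

*Proof:* See Appendix III.

**Lemma 4:** Let $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ be finite families with union $\mathcal A$, and let $\mathcal E\subseteq\mathcal A$. Suppose that $\mathcal A_n\setminus\mathcal E$ is a gate for $\mathcal A_n$ in dimension $D$, for every $n$. Then some input in $\mathbb R^D$ is identified by every member of $\mathcal E$ and by no member of $\mathcal A\setminus\mathcal E$.

If $\mathcal A$ is finite, then for each $R>0$ there is also a periodic input in $\mathbb R^D$ with
$$\tau_a<\infty\quad\text{and}\quad\tau_b\ge R\,\tau_a\qquad(a\in\mathcal E,\ b\in\mathcal A\setminus\mathcal E). \tag{2}$$

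*Proof:* See Appendix IV.

**Theorem 1:** Let $M\ge2$.

(a) (Reversal) If a filter $a$ identifies an input in $\mathbb R^M$ that a filter $b$ does not, then $b$ identifies an input in $\mathbb R^{M+1}$ that $a$ does not.

(b) (Independence) Let $\mathcal A$ be a finite or countable family of filters, no two of which identify the same set of inputs in $\mathbb R^M$. For every $\mathcal E\subseteq\mathcal A$, some input in $\mathbb R^{M+2}$ is identified by exactly those members of $\mathcal A$ that lie in $\mathcal E$.

(c) (Periodic inputs) If the family in (b) is finite, then for every $\mathcal E$ and $R$ some periodic input in $\mathbb R^{M+2}$ satisfies (2).

*Proof:* For (a), Lemma 3 shows that $\{a\}$ is a gate for $\{a,b\}$ in dimension $M+1$. Apply Lemma 4 with $\mathcal E=\{b\}$.

For (b) and (c), take a finite subfamily and a member $a$. For each $b\ne a$, Lemma 3 gives a gate in dimension $M+1$ that contains $a$ but not $b$. The intersection of these gates is $\{a\}$. By Lemma 2.3 with $E'=\emptyset$, the complement of $\{a\}$ is a gate in dimension $M+2$. Intersections of such complements give all subsets, so Lemma 4 applies. ∎

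### C. Consequences of Theorem 1

A filter that identifies everything another filter identifies, in all dimensions, is equivalent to it. Part (c) shows that the phenomenon also affects well-excited inputs. Indeed, a periodic input with a finite halving time spans the space in each period, so it is persistently exciting for the network.

For specific families, the dimension can be lowered.

**Corollary 1:** Give the affine projection filter of each order $q$ any step size $\gamma_q\in(0,2)$. For every set $Q$ of positive integers, there is an input in $\mathbb R^3$ that the filter of order $q$ identifies if and only if $q\in Q$.

*Proof:* Let $f,v$ be an orthonormal basis of $\mathbb R^2$. Give every node the regressor $f$ at time $0$, the regressor $f+\varepsilon v$ at time $q_0\ge1$, and zero otherwise.

If $q\le q_0$, no window contains both regressors, so $v^T\Psi v\to1$ as $\varepsilon\to0$. If $q>q_0$, then $F[q_0]=I$, so $\|\Psi\|\le|1-\gamma_q|<1$. By compactness and Lemma 2.1, $\{q\le q_0\}$ is a gate in dimension 2 for every finite set of orders. Now apply Lemmas 2.4 and 4. ∎

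**Remark 1:**

1. Fading memory is essential. Algorithm 2 of [1] with $\beta=1$ is not a filter in our sense, and it identifies every input whose regressors span $\mathbb R^M$ (compare [15]). To see this, note that each regressor receives the nonsummable weights $1/(i+1)$. By P1, along a subsequence the error approaches consensus and becomes orthogonal to any fixed finite set of regressors. Its nonincreasing norm therefore tends to zero.
2. For weighted and affine projection filters, zero regressors can be avoided with one more dimension. Replace each of them by a new coordinate vector. The recursion splits into a direct sum. The new summand contracts to zero because the constructed inputs vanish simultaneously at all nodes infinitely often.
3. In Theorem 1(a), $M+1$ cannot in general be replaced by $M$; see Remark 2.

## IV. APPLICATION TO WEIGHTED PARALLEL PROJECTIONS

### A. Response to a weak sinusoid

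For a weighted filter, define the possibly infinite quantities
$$S:=1+\sum_jj^2\omega_j,\qquad \sigma^2:=\frac12\sum_{j,l}\omega_j\omega_l(j-l)^2,\qquad \alpha:=\frac1\gamma-\frac12+\gamma\sigma^2.$$
They are either all finite or all infinite. With $\iota:=\sqrt{-1}$ and $0<\xi<\pi$, put
$$\hat\omega:=\sum_j\omega_je^{-\iota j\xi},\qquad H:=\frac{\gamma}{e^{\iota\xi}-1+\gamma},\qquad \kappa:=\frac\gamma2\big(1-|\hat\omega|^2H\big)=:d+\iota\nu .$$
Writing $\Delta:=|e^{\iota\xi}-1+\gamma|^2$, we have
$$d=\frac\gamma2\Big(1-|\hat\omega|^2+|\hat\omega|^2\,\frac{(2-\gamma)(1-\cos\xi)}{\Delta}\Big)>0,\qquad \nu=\frac{\gamma^2|\hat\omega|^2\sin\xi}{2\Delta}.$$
Also $1-|\hat\omega|^2=\sum_{j,l}\omega_j\omega_l(1-\cos(j-l)\xi)$. Dominated convergence, or Fatou's lemma when $S=\infty$, gives
$$d\to0,\qquad 2d/\xi^2\to\alpha,\qquad 2\nu/\xi\to1\qquad(\xi\to0). \tag{3}$$

In the examples of this section, all nodes receive the same regressors. Then $\Phi(n,m)$ is the Kronecker product of $W^{n-m}$ with the single-node transition matrix, so it suffices to treat $N=1$.

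**Lemma 5:** (Averaging) Let $N=1$. Fix a weighted filter, a unit vector $f$, a vector $z\in\mathbb C^M$ with $f^Tz=0$, and numbers $\xi\in(0,\pi)$ and $t,C_0>0$. Let $n=m+\lfloor t/\varepsilon^2\rfloor$. Suppose that every nonzero $u[i]$ with $i<n$ is a multiple of
$$\sqrt{1-\varepsilon^2\|\theta[i]\|^2}\,f+\varepsilon\theta[i],\qquad\theta[i]\perp f,\quad\|\theta[i]\|\le C_0 .$$
Suppose also that $u[i]\neq0$ and $\|\theta[i]-\operatorname{Re}(ze^{\iota\xi i})\|\le C_0\varepsilon$ for $m+2\le i<n$. Then, as $\varepsilon\to0$,
$$\Phi(n,m)\to e^{-tA}(I-ff^T),\qquad A:=\operatorname{Re}(\kappa\,\bar zz^T),$$
uniformly in $m$ and in the input.

*Proof:* This is an averaging argument of the standard kind [16]; see Appendix V.

Consider the scalar signal and delay-line regressors
$$s[i]=1+\varepsilon\cos\xi i,\qquad u[i]=(s[i],\dots,s[i-M+1])^T\quad(i\ge0). \tag{4}$$
Lemma 5 applies with $f=\mathbf 1_M/\sqrt M$.

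For $M=2$, we have $\|z\|=\sin(\xi/2)$. Hence $A$ acts on $f^\perp$ as the scalar
$$A=d\sin^2(\xi/2). \tag{5}$$

For $M=3$, use the basis $f_1=(1,0,-1)^T/\sqrt2$, $f_2=(1,-2,1)^T/\sqrt6$ of $f^\perp$. Taking inner products with (4) gives $z=\rho e^{-\iota\xi}(\iota f_1-rf_2)$, where $\rho=\sqrt{2/3}\sin\xi$ and $r=\tan(\xi/2)/\sqrt3$. Thus, on $f^\perp$,
$$A=\rho^2\begin{pmatrix}d&-r\nu\\ r\nu&r^2d\end{pmatrix}. \tag{6}$$
If $\alpha<\infty$, then (3) yields
$$\frac{2A}{\rho^2\xi^2}\to K_\alpha:=\begin{pmatrix}\alpha&-1/\sqrt{12}\\ 1/\sqrt{12}&0\end{pmatrix}. \tag{7}$$

The equation $\dot y=-K_\alpha y$ is an oscillator with friction $\alpha$. Memory adds $\gamma\sigma^2$ to the friction, and heavy friction slows the return to zero. We denote by $T(\alpha)$ the time at which $\|e^{-tK_\alpha}\|$ reaches $1/2$.

### B. Convergence analysis

**Theorem 2:** Let $a$ be a weighted filter and let $b$ be NLMS, with any step sizes in $(0,2)$.

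(a) (Finite second moment) If $S<\infty$, then $a$ and $b$ are equivalent. On every input,
$$\tau_a\le CS(\tau_b+S),\qquad\tau_b\le CS(\tau_a+S),$$
where $C$ depends only on the two step sizes and on $\eta$.

(b) (Infinite second moment) If $S=\infty$, then some two-tap delay-line input is identified by $a$ but not by $b$. Some three-tap delay-line input is identified by $b$ but not by $a$.

(c) (Exact speed ratios) Suppose that $S<\infty$ and that both filters have step size $\gamma$. Put $\alpha_0:=1/\gamma-1/2$. On the input (4),
$$\lim_{\xi\to0}\lim_{\varepsilon\to0}\frac{\tau_a}{\tau_b}=\begin{cases}\alpha_0/\alpha,&M=2,\\ T(\alpha)/T(\alpha_0),&M=3.\end{cases}$$
Moreover, $T(\alpha)\ge6\alpha\log2$, and $T(\alpha)\sim12\alpha\log2$ as $\alpha\to\infty$.

*Proof:* See Appendix VI.

**Corollary 2:** Consider the weights $\omega_j\propto(j+1)^{-p}$, with any step sizes in $(0,2)$. For $p>3$, the filter is equivalent to NLMS. In a family consisting of NLMS and countably many filters with distinct exponents $p\in(1,3]$, every subfamily is exactly the set of members that identify some input in $\mathbb R^3$.

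*Proof:* The first assertion is Theorem 2(a). For the second, let $f,v$ be an orthonormal basis of $\mathbb R^2$. Use the word $u[i]=f+\varepsilon\cos(\xi i)v$ for $0\le i<\lfloor t/\varepsilon^2\rfloor$. Lemma 5 and the tail estimate (14) in Appendix V give $v^T\Psi v\to e^{-td(\xi)}$.

Since $\omega_0\omega_l\le\sum_j\omega_j\omega_{j+l}\le\omega_l$, we have $1-|\hat\omega|^2\asymp\sum_{l\ge1}l^{-p}(1-\cos l\xi)$. As $\xi\to0$, the function $d$ therefore has order $\xi^{p-1}$ for $p<3$, order $\xi^2\log(1/\xi)$ for $p=3$, and order $\xi^2$ for NLMS.

Order a finite subfamily so that $d_{l-1}/d_l\to\infty$ for each $l\ge2$. Choose $t=(d_{l-1}d_l)^{-1/2}$ and let $\xi\to0$. Compactness and Lemma 2.1 show that $\{a_l,\dots,a_r\}$ is a gate in dimension 2. Apply Lemmas 2.4 and 4. ∎

**Remark 2:** Let $N=1$, $M=2$, and $\sum_jj\omega_j<\infty$. Then the weighted filter identifies every input that NLMS with unit step size identifies (Appendix VII). For $p=3$, it identifies strictly more, by Theorem 2(b). The extra dimension in Theorem 1(a) is therefore necessary.

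### C. Numerical values

For exponential weights,
$$\sigma^2=\frac{\beta}{(1-\beta)^2},\qquad S=\frac{1-\beta+2\beta^2}{(1-\beta)^2}.$$
For fixed $\gamma$, both $\alpha$ and $S$ have order $(1-\beta)^{-2}$. The halving times in Theorem 2(c) tend to infinity as $\varepsilon\to0$. Hence the multiplicative factor $S$ in Theorem 2(a) has the correct order in both directions.

The table evaluates the limits in Theorem 2(c) at the parameters used in the simulations of [1], where $\gamma=0.4$ and $T(\alpha_0)=T(2)\approx17.3$.

| $\beta$ | Speed-up with two taps | Slow-down with three taps |
|---|---|---|
| 0.99 | 1981 | $\approx1.9\times10^3$ |
| 0.999 | 199801 | $\approx1.9\times10^5$ |

These values do not contradict [1, Proposition 1], whose independence assumption we do not make. They show that the insensitivity of the speed to $\beta$ does not extend to general persistently exciting inputs.

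## V. CONCLUSION

For noise-free data and a fixed consensus matrix, changing the memory of a filter in our class cannot enlarge the set of identifiable inputs without losing other inputs, possibly one dimension higher. For fixed weights, the set is that of NLMS exactly when the second moment is finite. We have not classified all equivalence classes of weights with infinite second moment. We also leave open whether Theorem 1 holds when all inputs must have shift structure.

## APPENDIX I: PROOF OF LEMMA 1

Put $y=(I-\gamma F)x$. Since $F^2\preceq F$,
$$\|x\|^2-\|y\|^2\ge\gamma(2-\gamma)x^TFx,\qquad\|y-x\|^2\le\gamma^2x^TFx.$$
The consensus step satisfies
$$\|y\|^2-\|Py\|^2\ge(1-\eta^2)\|(I-\Pi)y\|^2.$$
Moreover, $\|Py-y\|\le2\|(I-\Pi)y\|$ and $\|(I-\Pi)Py\|\le\|(I-\Pi)y\|$. Summing over time gives P1.

P2 follows from the identity $x'[i+1]-x[i+1]=G'[i](x'[i]-x[i])+(G'[i]-G[i])x[i]$.

For P3, we have
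$$\|Py-v\|^2\le\|y-v\|^2\le\|x-v\|^2-\gamma(2-\gamma)x^TFx+2\gamma x^TFv.$$
Completing the square bounds the last two terms by $\gamma(2-\gamma)^{-1}v^TFv$. ∎

## APPENDIX II: PROOF OF LEMMA 2

*Blocks.* Pad a word supported in $[0,\ell)$ with zeros to length $L$. We call the result an *$\varepsilon$-block* if, for every filter in $\mathcal A$,
$$\|\Phi(L,0)-\Phi(\infty,0)\|\le\varepsilon,\qquad 2\ell\sum_{j>L-\ell}\lambda_j\le\varepsilon. \tag{8}$$
This holds for all large $L$. By F3, the regressors of such a block change the matrices $G[i]$ after its end by at most $\varepsilon$ in total, whatever the remaining data are.

If an $\varepsilon$-block $w$ is followed by a word $w'$, the resulting $\Psi_a$ is therefore within $2\varepsilon$ of $\Psi_a(w')\Psi_a(w)$. Hence the compact set $\mathcal S_M$ is closed under componentwise products. By F1, $T\in\mathcal S_M$ implies $(T_a\oplus1)_a\in\mathcal S_{M+1}$. Below, we identify a matrix with the corresponding constant tuple.

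*Projections.* Give every node a unit vector $v$ at time $0$ and zeros afterwards. By F1 and F4, the diagonal blocks of $F[i]$ equal $c_ivv^T$, where the $c_i\in[0,1]$ are not all zero. Thus
$$\Psi_a=I-(1-t_a)vv^T,\qquad|t_a|=\prod_i|1-\gamma c_i|<1.$$
Taking powers gives $I-vv^T\in\mathcal S_M$. The zero word gives $I$. Products of commuting matrices of these types give every orthogonal projection.

*Rotations.* Let the dimension be $D\ge3$, and let $(v_1,v_2)$ be an orthonormal pair. Move $v_2$ to a unit vector $v_2'\perp v_1$ along an arc of angle $\varphi$ in $v_1^\perp$, in $K$ equal steps. The product of the projections onto the successive planes is
$$v_1v_1^T+\cos^K(\varphi/K)\,v_2'v_2^T\ \longrightarrow\ v_1v_1^T+v_2'v_2^T.$$
Three such moves take $(v_1,v_2)$ to any orthonormal pair $(v_1',v_2')$. First move $v_2$ to a vector orthogonal to both $v_1$ and $v_1'$. Then move $v_1$ to $v_1'$, and finally move the second vector to $v_2'$.

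In particular, for any orthonormal pair $(e,v)$, the set $\mathcal S_D$ contains the matrix $R_\varphi$ defined by
$$R_\varphi e=e\cos\varphi+v\sin\varphi,\qquad R_\varphi v=v\cos\varphi-e\sin\varphi,\qquad R_\varphi=0\ \text{ on }\{e,v\}^\perp. \tag{9}$$

*Parts 1 and 2.* For Part 1, take the limit of the even powers of $vv^TTvv^T$. Part 2 follows from $0,vv^T\in\mathcal S_M$ and closure under products.

*Part 3.* Let $e$ be the new coordinate vector. The tuples
$$X_a=ee^T+1_E(a)vv^T,\qquad X'_a=ee^T+1_{E'}(a)vv^T$$
lie in $\mathcal S_{M+1}$. So do the limits
$$Z_a^\pm:=\lim_{K\to\infty}\big(X_aR_{\pm\pi/(2K)}\big)^K=\begin{cases}R_{\pm\pi/2},&a\in E,\\ ee^T,&a\notin E.\end{cases}$$
The second case follows from $(ee^TR_\varphi)^K=\cos^{K-1}(\varphi)\,ee^TR_\varphi$. Now $e^TZ_a^-X_a'Z_a^+e$ equals $1$ for $a\notin E$ and equals $1_{E'}(a)$ for $a\in E$. Apply Part 1.

*Part 4.* Apply Part 3 to $E=\{a_l,\dots,a_r\}$ and $E'=\{a_{l+1},\dots,a_r\}$. This gives the gate $\mathcal A\setminus\{a_l\}$ in dimension 3. Intersections give all subsets. ∎

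## APPENDIX III: PROOF OF LEMMA 3

Let $u$ be identified by $a$ and not by $b$. Embed it in $\mathbb R^{M+1}$, with new coordinate vector $e$. We claim that for any angles $\varphi_1,\dots,\varphi_K$ there is $T\in\mathcal S_{M+1}$ with
$$e^TT_ae=\prod_{k=1}^K\cos\varphi_k,\qquad e^TT_be=\cos\sum_{k=1}^K\varphi_k. \tag{10}$$
The angles $(\pi/2,-\pi/2)$ give the values $(0,1)$. The angles $\varphi_k=\pi/(2K)$ give $(1,0)$ in the limit $K\to\infty$. The lemma then follows from compactness and Lemma 2.1.

To prove (10), we overwrite $K$ late stretches of $u$ with rotations.

*Step 1: a surviving error.* Since $b$ does not identify $u$, it has a trajectory $x[i]$ in the original dimension, starting at some instant, with $\|x[i]\|\downarrow1$. By P1,
$$\delta_m:=\sum_{i\ge m}x[i]^TF_b[i]x[i]\to0,\qquad x[i+1]-x[i]\to0,\qquad x[i]-Bv[i]\to0 \tag{11}$$
for suitable unit vectors $v[i]\in\mathbb R^M$.

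*Step 2: the word.* Fix $\varepsilon>0$. For each $k$, choose an $\varepsilon$-block whose matrices $\Psi_a$ and $\Psi_b$ are within $\varepsilon$ of the rotation (9) by $\varphi_k$. The blocks can be given a common length $L$. By F1, this length does not depend on the unit vector $v\perp e$. Choose $L_0$ such that $2L\sum_{j>L_0}\lambda_j\le\varepsilon$ for both filters.

We shall choose instants $m_1<\dots<m_K$ such that the intervals $I_k=[m_k-L_0,m_k+L)$ are disjoint. Put $n=m_K+L$. Let $u^\circ$ be $u$ with the regressors in $\bigcup_kI_k$ and in $[n,\infty)$ replaced by zero. Obtain the word $w$ from $u^\circ$ by writing the $k$th block, with $v=v[m_k]$, on $[m_k,m_k+L)$.

Define an *ideal recursion* that uses the $k$th block alone on $[m_k,m_k+L)$ and uses $u^\circ$ at all other instants. Its distance from the true recursion for $w$ is at most $2K\varepsilon$. Indeed, older data contribute at most $\varepsilon$ during each block, by the choice of $L_0$. Each block contributes at most $\varepsilon$ after its end, by (8).

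The ideal transition $Y_k$ across the $k$th block satisfies $\|Y_kB-BR_{\varphi_k}\|\le2\varepsilon$. Outside the blocks, the ideal matrices and their transposes fix $Be$. Let $V_k$ be the ideal transition from $m_k+L$ to $m_{k+1}$.

*Step 3: filter $b$ between the blocks.* Let $D[i]:=F_b[i]-F_b^\circ[i]$ be the difference between the matrices for $u$ and for $u^\circ$. By F2 and F3,
$$0\preceq D[i]\preceq F_b[i],\qquad\sum_{i<n}\|D[i]\|\le K(L+L_0)\Lambda.$$
Consequently $\|D[i]x[i]\|^2\le\|D[i]\|\,x[i]^TF_b[i]x[i]$. The Cauchy–Schwarz inequality gives
$$\sum_{i=m_1}^{n-1}\|D[i]x[i]\|\le\sqrt{K(L+L_0)\Lambda\,\delta_{m_1}}.$$
This bound does not depend on the gaps between the blocks. By P2 and (11), we can fix $m_1$ so large that, for every choice of the later instants,
$$\|V_kBv[m_k]-Bv[m_{k+1}]\|\le\varepsilon\qquad\text{for filter }b. \tag{12}$$

*Step 4: filter $a$ between the blocks.* Suppose that $m_1,\dots,m_k$ have been chosen. Filter $a$ still identifies $u$ after $I_1,\dots,I_k$ are erased. Choose $m_{k+1}$ so large that the corresponding transition from $m_k+L$ to $m_{k+1}-L_0$ has norm at most $\varepsilon$ in the original dimension. Later erasures do not affect this transition, so
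$$\|V_kBv[m_k]\|\le\varepsilon\qquad\text{for filter }a. \tag{13}$$

*Step 5: conclusion.* Start the ideal recursion at $Be$. By induction and (12)–(13), its state at time $m_k$ is within $3k\varepsilon$ of
$$\Big(\prod_{l<k}\cos\varphi_l\Big)Be\quad\text{for }a,\qquad \cos\Big(\sum_{l<k}\varphi_l\Big)Be+\sin\Big(\sum_{l<k}\varphi_l\Big)Bv[m_k]\quad\text{for }b.$$
After the last block, the component along $Be$ stays constant. Thus $\Psi(w)$ satisfies (10) up to $O(K\varepsilon)$. Let $\varepsilon\to0$ and use compactness. ∎

## APPENDIX IV: PROOF OF LEMMA 4

Put $\varepsilon_n=2^{-n}$ and fix a unit vector $v$. Choose an $\varepsilon_n$-block $w_n$ for $\mathcal A_n$ such that
$$\|\Psi_a(w_n)-1_{\mathcal A\setminus\mathcal E}(a)\,vv^T\|\le\varepsilon_n\qquad(a\in\mathcal A_n).$$
Concatenate these blocks.

Fix $a\in\mathcal A$. Compare its recursion with the ideal one that uses $w_n$ alone during the $n$th block. The total distance is finite: each block contributes a finite amount, which is at most $\varepsilon_n$ once $a\in\mathcal A_n$. It therefore suffices to study the ideal transitions $Y_n$ across the blocks.

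By (8), for large $n$ the matrix $Y_n$ is within $\varepsilon_n$ of a contraction $Y_n^\infty$ satisfying $Y_n^\infty=\Pi Y_n^\infty$ and $Y_n^\infty B=B\Psi_a(w_n)$. There are two cases.

- If $a\in\mathcal E$, then $\|Y_{n+1}Y_n\|\le3\varepsilon_n$, so $a$ identifies the input.
- If $a\notin\mathcal E$, then $\|Y_nBv-Bv\|\le2\varepsilon_n$. A trajectory started at $Bv$ at a late block stays close to $Bv$, so $a$ does not identify the input.

For the periodic statement, repeat one such $\varepsilon$-block of length $L$, with $\varepsilon\le1/10$. By (8), the distance from the ideal recursion is at most $\varepsilon$ per period. For $a\in\mathcal E$, the transition across two periods has norm at most $5\varepsilon$, so $\tau_a\le3L$. For $b\notin\mathcal E$, the vector $Bv$ moves by at most $3\varepsilon$ per period, so $\tau_b\ge L\lfloor1/(7\varepsilon)\rfloor$. Taking $\varepsilon$ small proves (2). ∎

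## APPENDIX V: PROOF OF LEMMA 5

Set $\theta[i]=0$ when $u[i]=0$. With respect to the decomposition $\mathbb Rf\oplus f^\perp$,
$$F[i]=\begin{pmatrix}c_i+O(\varepsilon^2)&\varepsilon b_i^T+O(\varepsilon^3)\\ \varepsilon b_i+O(\varepsilon^3)&\varepsilon^2Q_i\end{pmatrix},$$
where
$$c_i=\sum_{j:\,u[i-j]\ne0}\omega_j,\qquad b_i=\sum_j\omega_j\theta[i-j],\qquad Q_i=\sum_j\omega_j\theta[i-j]\theta[i-j]^T.$$

For $m\le i<n$, write $\simeq$ for equality up to $O(\varepsilon)$ plus a bounded term that tends to zero uniformly as $i-m\to\infty$. Since the tails of $\omega$ tend to zero,
$$c_i\simeq1,\qquad b_i\simeq\operatorname{Re}(\hat\omega ze^{\iota\xi i}),\qquad Q_i\simeq\tfrac12\operatorname{Re}(\bar zz^T)+\operatorname{Re}(Ze^{2\iota\xi i})$$
for a constant matrix $Z$.

Define $g_m=0$ and $g_{i+1}=(1-\gamma c_i)g_i-\gamma b_i$. The factor $|1-\gamma c_i|$ is at most one, and it is bounded away from one when $i-m$ is large. Hence $g_i$ is bounded and $g_i\simeq-\operatorname{Re}(H\hat\omega ze^{\iota\xi i})$. It follows that
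$$A_i:=\gamma(b_ig_i^T+Q_i)\simeq A+\operatorname{Re}(Z'e^{2\iota\xi i})$$
for another constant matrix $Z'$.

Given $y_m\perp f$ with $\|y_m\|\le1$, let $y_{i+1}=(I-\varepsilon^2A_i)y_i$. These vectors are bounded on $[m,n]$. Put $\tilde x_i=\varepsilon(g_i^Ty_i)f+y_i$. Direct multiplication gives
$$(I-\gamma F[i])\tilde x_i=\tilde x_{i+1}+O(\varepsilon^3).$$
There are $O(\varepsilon^{-2})$ factors, each a contraction. Therefore $\Phi(n,m)y_m=y_n+O(\varepsilon)$.

For fixed $\delta>0$, the average of $A_i$ over any $\lfloor\delta/\varepsilon^2\rfloor$ consecutive indices in $[m,n)$ tends uniformly to $A$, because $e^{2\iota\xi}\ne1$. The product of the matrices $I-\varepsilon^2A_i$ over such a run is thus $I-\delta A+O(\delta^2)+o(1)$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives $y_n\to e^{-tA}y_m$.

Finally, for fixed $k$,
$$\|\Phi(n,m)f\|\le\|\Phi(m+k,m)f\|=\prod_{i=m}^{m+k-1}|1-\gamma c_i|+O(k\varepsilon).$$
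The product tends uniformly to zero as $k\to\infty$. This proves the lemma. ∎

*A tail estimate.* Suppose in addition that all regressors outside $[m,n+2)$ are multiples of $f$, and that the representation with $\|\theta[i]\|\le C_0$ also holds for nonzero regressors at $i=n,n+1$. For $v\perp f$ with $\|v\|\le1$, dominated convergence gives
$$\sum_{i\ge n}v^TF[i]v\le C_0^2\sum_j\omega_j\,\varepsilon^2\min(j+2,\,n+2-m)\to0.$$
Apply P3 with $v=e^{-tA}y$, where $y\perp f$ is a unit vector. Uniformly in $m$, we obtain
$$\sup_{n'\ge n}\|\Phi(n',m)y-e^{-tA}y\|\to0. \tag{14}$$

## APPENDIX VI: PROOF OF THEOREM 2

*(Proof of part (a))* Throughout, constants depend only on the step sizes and on $\eta$. Let $U[i]:=F_b[i]$. This is an orthogonal projection, and $F_a[i]=\sum_j\omega_jU[i-j]$. Fix integers $n>m\ge L\ge2S$. For $p\in\{a,b\}$, put
$$E_p(z):=\sum_{i=m}^{n-1}z[i]^TF_p[i]z[i].$$
Every sequence $z$ satisfies
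$$\big(\|U[i]z[i+j]\|-\|U[i]z[i]\|\big)^2\le j\sum_{l=i}^{i+j-1}\|z[l+1]-z[l]\|^2. \tag{15}$$
When (15) is summed over $i$, each increment occurs in at most $j$ of the inner sums.

Let $z$ be a trajectory of $a$. Multiply (15) by $\omega_j$ and sum over $j\le L$ and $m\le i<n$. Since $\sum_{j\le L}\omega_j\ge1/2$, P1 gives
$$E_b(z)\le CS\big(\|z[m]\|^2-\|z[n+L]\|^2\big). \tag{16}$$

Next let $z$ be a trajectory of $b$ that starts at time $m-L'$ with norm at most one, where $L'\in\{0,L\}$. In the sum
$$E_a(z)=\sum_{i=m}^{n-1}\sum_j\omega_j\|U[i-j]z[i]\|^2,$$
apply (15) and P1 to the terms with $i-j\ge m-L'$. For each $j$, at most $(j-L')_+$ terms remain. Therefore
$$E_a(z)\le CS\big(\|z[m-L']\|^2-\|z[n]\|^2\big)+\sum_j\omega_j(j-L')_+. \tag{17}$$
The last sum is at most $S$ for $L'=0$ and at most $S/L$ for $L'=L$.

Now let $\{p,p'\}=\{a,b\}$, and suppose that $\|\Phi_p(n,m)\|\le1/2$. Take a trajectory $x$ of $p'$ with $\|x[m-L]\|=1$, and put $\delta:=1-\|x[n+L]\|^2$. Let $y$ be the trajectory of $p$ with $y[m]=x[m]$. From P1, (16), and (17),
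$$E_{p'}(x)\le C\delta,\qquad E_p(y)\le C,\qquad E_p(x)\le CS\delta+S/L,\qquad E_{p'}(y)\le CS.$$

Expand one step of $x-y$ and discard the nonpositive quadratic terms. This shows that $\|x-y\|^2$ increases in that step by at most
$$2\gamma_{p'}\,x^TF_{p'}y+2\gamma_p\,x^TF_py-2\gamma_p\gamma_{p'}(F_{p'}x)^TF_py.$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\|x[n]-y[n]\|^2\le C\Big(\sqrt{E_{p'}(x)E_{p'}(y)}+\sqrt{E_p(x)E_p(y)}+\sqrt{E_{p'}(x)E_p(y)}\Big)\le C'\sqrt{S\delta+S/L}.$$

If $\delta\le1/4$, the left side is at least $(\sqrt3/2-1/2)^2>1/8$. Choose $L=\lceil C_1S\rceil$ with $C_1$ large. Then $\delta\ge1/(C_2S)$ in all cases. We have proved
$$\|\Phi_p(n,m)\|\le\tfrac12\quad\Longrightarrow\quad\|\Phi_{p'}(n+L,m-L)\|^2\le1-\frac1{C_2S}. \tag{18}$$

If $p$ identifies the input, (18) applies on infinitely many disjoint enlarged windows, so $p'$ identifies it too. If $\tau_p<\infty$, the conclusion of (18) holds on every late window of length $\tau_p+2L$. Hence $\tau_{p'}\le\lceil2C_2S\rceil(\tau_p+2L)$, which is the stated bound.

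*(Proof of part (b))* A *burst* is the scalar signal that equals $1+\varepsilon\cos\xi i$ on $[m,m+\lfloor t/\varepsilon^2\rfloor)$ and equals $1$ elsewhere. Lemma 5 and (14) apply to its delay-line regressors for $M=2,3$, uniformly in $m$.

For $M=2$, (3) gives $d_a/d_b\to\infty$. Take $t^{-1}=\sqrt{d_ad_b}\,\sin^2(\xi/2)$. By (5), $e^{-tA_a}\to0$ and $e^{-tA_b}\to1$ on $f^\perp$ as $\xi\to0$.

For $M=3$, take $t=2/(\rho^2\xi^2)$. For NLMS, (7) gives $\|e^{-tA_b}\|\to\|e^{-K_{\alpha_b}}\|$ on $f^\perp$. This limit is less than one. Indeed, along $\dot y=-K_\alpha y$, the derivative of $\|y\|^2$ is $-2\alpha y_1^2$, and $y_1$ vanishes on an interval only if $y=0$.

For filter $a$, (3) and (6) give
$$tA_a=\begin{pmatrix}\alpha_\xi&-c_\xi\\ c_\xi&\delta_\xi\end{pmatrix},\qquad\alpha_\xi\to\infty,\quad c_\xi\to\frac1{\sqrt{12}},\quad0<\delta_\xi\to0.$$
The solution of $\dot y=-tA_ay$ starting at $f_2$ satisfies $\|y\|\le1$. Hence $|y_1|\le c_\xi/\alpha_\xi$ and $|\dot y_2|\le c_\xi^2/\alpha_\xi+\delta_\xi$. It follows that $e^{-tA_a}f_2\to f_2$.

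In either dimension, choose first $\xi$ and then $\varepsilon$ small. For each $k$, this yields a burst with two properties, wherever it is placed:

- One filter ($a$ if $M=2$, and $b$ if $M=3$) contracts by a factor at most $c_0<1$, with $c_0$ independent of $k$.
- The other filter, started at a fixed unit vector of $f^\perp$, is within $2^{-k}$ of that vector at all instants after the burst.

Place these bursts successively in one signal. By F3, they can be spaced so that the $k$th burst changes the matrices $G[i]$ by at most $2^{-k}$ in total from the start of the next burst onwards. The true recursion is then at finite distance from the one that treats each burst alone. The first filter identifies the resulting input, and the second does not.

*(Proof of part (c))* For the input (4), Lemma 5 gives
$$\|\Phi(m+\lfloor t/\varepsilon^2\rfloor,m)\|\to\|e^{-tA}|_{f^\perp}\|$$
uniformly in $m$. Since $d>0$, the right side decreases continuously and strictly from one to zero. Therefore $\varepsilon^2\tau$ converges to the time at which it equals $1/2$.

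For $M=2$, the ratio of these times is $d_b/d_a$, which tends to $\alpha_0/\alpha$. For $M=3$, the function $\|e^{-tK_\alpha}\|$ is also strictly decreasing, by the argument in part (b). Hence (7) gives the limit $T(\alpha)/T(\alpha_0)$.

The eigenvalues of $K_\alpha$ solve $\zeta^2-\alpha\zeta+1/12=0$. One of them has real part at most $1/(6\alpha)$, so $T(\alpha)\ge6\alpha\log2$. As $\alpha\to\infty$, the eigenvalues are asymptotic to $\alpha$ and $1/(12\alpha)$, and the spectral projections tend to the coordinate projections. Thus $T(\alpha)\sim12\alpha\log2$. ∎

## APPENDIX VII: PROOF OF THE CLAIM IN REMARK 2

Suppose that the weighted filter fails to identify a planar input, and take a trajectory with $\|x[i]\|\downarrow1$. We may assume that there are infinitely many instants $t_1<t_2<\cdots$ with nonzero regressors, since otherwise NLMS also fails.

Choose $j$ with $\omega_j>0$. By P1 and (15), $\sum_k\|U[t_k]x[t_k]\|^2<\infty$. Furthermore,
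$$\sum_{t_k\le i<t_{k+1}}\|F[i]\|\le\sum_j(j+1)\omega_j,\qquad\|x[i+1]-x[i]\|^2\le\gamma^2\|F[i]\|\,x[i]^TF[i]x[i].$$
The Cauchy–Schwarz inequality and P1 give $\sum_k\|x[t_{k+1}]-x[t_k]\|^2<\infty$. The angles $\varphi_k\in[0,\pi/2]$ between the successive lines $u[t_k]^\perp$ are therefore square summable. For NLMS with unit step size and all large $k$,
$$\lim_{n\to\infty}\|\Phi(n,t_k)\|=\prod_{l\ge k}\cos\varphi_l>0.$$
Thus NLMS fails as well. ∎
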